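# How many latent factors can an enrichment curve carry? A sharp threshold for factor-augmented gene set analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor-augmented gene set analysis replaces the $m$ genes of a set by an individualized Kolmogorov–Smirnov (KS) curve and estimates latent factors from that curve. The curve does not record which gene holds which rank, and we determine what this costs. Suppose that the set has $K$ factors, which explain at most a share $h$ of the variance of a gene in a sub-Gaussian sense, and that a fixed fraction of its genes are inactive. Put $K^\star=\log m/\operatorname{arcosh}(1/h)$. When $K/K^\star\to\kappa\in(0,\infty)$, the smallest error with which the factors can be estimated from the curve, over all admissible loading structures and all estimators, is $m^{-(1-\kappa)_+/2+o(1)}$. Polynomial accuracy is therefore possible below $K^\star$ factors and impossible from $K^\star$ on. The bound is attained by gene sets whose module sizes follow Zipf's law, for which the labeled genes give error $m^{-1/2+o(1)}$. As a consequence, no adjustment for the curve of a relevant set removes a spurious effect of order at least $m^{-(1-\kappa)_+-o(1)}$ from a correlated irrelevant group.

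## Introduction

Latent factors are a standard summary of a large group of correlated variables. When $m$ variables load on a few pervasive factors and the sample is large, the factors of each individual can be estimated with error of order $m^{-1/2}$ [1]. In gene set analysis, the expression values of a set are often converted first into an individualized KS curve [2]. The factor-augmented group effect selection (FAGES) method of Yang [3] treats the genes and the curve as interchangeable. In its application, it extracts three factors from each curve and regresses the outcome on the factors of all sets to estimate direct effects.

The genes and the curve are not the same data. The curve shows which ranks the set occupies, but the gene labels, and with them the link between values and loadings, are lost. This raises a question that comes before any rule for choosing the number of factors: how many factors can one curve carry, and how accurately?

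The closest results concern regression with shuffled responses. Without noise, $m$ unlabeled generic measurements determine up to $m/2$ coefficients [4], and uniqueness results also exist for unknown loadings [5]. With noise, recovering the permutation under a Gaussian design needs a polynomially large signal-to-noise ratio [6]. At low ratios, even approximate recovery of the coefficients fails for independent Gaussian or uniform designs [7]. In fixed dimension, suitable other designs allow moment and deconvolution estimators [8,9]. Information bounds for unordered samples are given in [10,11], and the theory of normal mixtures suggests that only about $\log m$ features of such a sample rise above the noise [12,13]. To our knowledge, none of this work determines how the best attainable error depends on the dimension, or the largest dimension that any design permits.

We answer both questions. With $\alpha=\operatorname{arcosh}(1/h)$, the optimal error is $\min(1,e^{\alpha K/2}/\sqrt m)$ up to a factor $m^{o(1)}$. The lower bound holds even if the loadings and all genes outside the set are known. The upper bound uses only the loadings and about $\log m/\alpha$ fixed scores of the curve.

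## Materials and Methods

### Notation

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $x_+=\max(x,0)$. For a fixed $h\in(0,1)$, put

$$\sigma^2=1-h,\qquad \alpha=\operatorname{arcosh}(1/h),\qquad q=e^{-\alpha/2},$$

$$L=\log m,\qquad d=\lfloor L/\alpha\rfloor,\qquad B=\exp(L^{3/5}).$$

Limits are taken as $m\to\infty$, and inequalities are asserted for large $m$. Note that $B=m^{o(1)}$. The positive constants $c,C$ depend only on $h$ and the constants in conditions (A1)–(A4) below.

### Background

#### Approximate factor model

Consider one individual and a set $\mathcal M=\mathcal M_0\cup\mathcal M_1$ of $m$ genes, split into inactive and active genes. The values to be ranked are

$$X_g=Z_g\quad(g\in\mathcal M_0),\qquad X_g=u_g(F)+\sigma Z_g\quad(g\in\mathcal M_1),\qquad u_g(f)=\lambda_g^\top f+\xi_g. \tag{1}$$

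Here $F\in\mathbb R^K$ is the latent factor, and the loadings $\Lambda=(\lambda_g)$ may be random. The vector $\xi=(\xi_g)$ is a possibly cross-correlated part of the idiosyncratic component. There are $N$ background genes, with values $X_{\mathcal M^c}$, and we write $\mathcal D=(\Lambda,\xi,X_{\mathcal M^c})$. The $Z_g$ are independent standard normal variables, independent of $(F,\mathcal D)$.

#### Individualized KS curves

The KS curve [3, Eq. (20)] walks along the ranked list of all genes. It rises by a rank-dependent weight at each gene of $\mathcal M$ and falls at every other gene. It is therefore equivalent to the unordered set of ranks held by $\mathcal M$, and nothing below depends on the weights.

### Statistical methodology

#### Representation

Let $p_{g,f}$ be the density of $X_g$ given $\mathcal D$ and $F=f$. Put $\bar p_f=m^{-1}\sum_{g\in\mathcal M}p_{g,f}$, and let $G_f$ be its distribution function. We expand $\bar p_f$ in Hermite functions, a device used for normal mixtures in [12,13].

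The orthonormal Hermite functions $\psi_k$ satisfy $|\psi_k|\le1$ [14], $|\psi_k'|\le\sqrt{2(k+1)}$ and $-\psi_k''+y^2\psi_k=(2k+1)\psi_k$. Mehler's formula states that

$$\sum_{k\ge0}q^k\psi_k(y)\psi_k(z)=\frac{1}{\sqrt{\pi(1-q^2)}}\exp\left\{-\frac{(1+q^2)(y^2+z^2)-4qyz}{2(1-q^2)}\right\}.$$

Our choice of $q$ gives $(1+q^2)/(1-q^2)=\sqrt{(1+h)/(1-h)}$ and $2q/(1-q^2)=\sqrt{2h/(1-h)}$. Take $y=c_1u$ and $z=c_2x$, where

$$c_1^2=\frac1{h\sqrt{1-h^2}},\qquad c_2^2=\frac12\sqrt{\frac{1+h}{1-h}}.$$

The exponent becomes $-u^2/(2h)-(x-u)^2/(2\sigma^2)+x^2/4$. Hence, for a constant $c_3>0$,

$$\frac{\phi_\sigma(x-u)}{\sqrt{\phi(x)}}=\sum_{k\ge0}q^ka_k(u)v_k(x),\qquad a_k(u)=c_3e^{u^2/2h}\psi_k(c_1u),\qquad v_k(x)=\sqrt{c_2}\,\psi_k(c_2x). \tag{2}$$

The $v_k$, $k\geq0$, are orthonormal and uniformly bounded. Add $v_{-1}=\sqrt\phi$, and define the scores

$$T_k(f)=\int\frac{v_k(x)}{\sqrt{\phi(x)}}\{\Phi(x)-G_f(x)\}\,dx,\qquad T=(T_{-1},T_0,\dots,T_{d-1}). \tag{3}$$

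Differentiating under the integral and using Eq. (2) shows that, for some antiderivatives $A_k$ of $a_k$,

$$T_{-1}(f)=\frac1m\sum_{g\in\mathcal M_1}u_g(f),\qquad T_k(f)=\frac{q^k}m\sum_{g\in\mathcal M_1}A_k(u_g(f))\quad(k\ge0). \tag{4}$$

#### Estimation

Let $\tilde G(x)$ be the fraction of the genes of $\mathcal M$ that lie below the $\lceil N\Phi(x)\rceil$-th smallest background gene. This fraction can be read from the curve. Put

$$\hat T_k=\int_{|x|\le\sqrt{2L}}\frac{v_k(x)}{\sqrt{\phi(x)}}\{\Phi(x)-\tilde G(x)\}\,dx.$$

Let $\nu=\mathcal N(0,I_K)$, $\omega=L^{-9/20}$ and $\mathcal S=\{f:|\,\|f\|^2/K-1|\le\omega\}$. When $\Lambda$ is known and $\xi=0$, we form

$$\mathcal C=\{f\in\mathcal S:\|T(f)-\hat T\|_\infty\le2B/\sqrt m\} \tag{5}$$

and draw $\hat F$ from $\nu$ conditioned on $\mathcal C$. If $\nu(\mathcal C)=0$, we set $\hat F=0$.

### Large sample property

We use the following conditions.

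**(A1)** $F\sim\mathcal N(0,I_K)$ is independent of $(\Lambda,\xi)$. Given $\mathcal D$, it is Gaussian with covariance at least $c_0I_K$, where $c_0>0$.

**(A2)** For all $g\in\mathcal M_1$, $f\in\mathbb R^K$ and $t\in\mathbb R$,
$$\mathrm E\,e^{tu_g(f)}\le\exp\{\tfrac12ht^2\max(1,\|f\|^2/K)\}.$$

**(A3)** $|\mathcal M_0|\ge\pi_0m$ for a constant $\pi_0\in(0,1)$.

**(A4)** $\alpha K/\log m\to\kappa\in(0,\infty)$.

Condition (A1) allows the factors to be correlated with those of other pathways. Condition (A3) says that part of the set is not co-regulated, and the value of $\pi_0$ does not affect the exponents.

Condition (A2) places no restriction on dependence between genes. It holds when $\xi=0$ and each $\lambda_g$ is marginally $\mathcal N(0,hI_K/K)$. It also covers any Gaussian approximate factor model for the active genes with fixed loadings, unit variances and idiosyncratic covariance at least $(1-h)I$. In that case $\|\lambda_g\|^2+\operatorname{var}(\xi_g)=h$. A uniformly random rotation of the factor coordinates leaves the problem unchanged and gives $\mathrm Ee^{t\lambda_g^\top f}\le\exp\{t^2\|\lambda_g\|^2\|f\|^2/(2K)\}$.

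The contribution of the set to a factor-augmented regression is a linear predictor $\theta^\top F$. Particular directions can be easy to estimate: by Eq. (4), a single score measures the direction of the mean loading. The first theorem concerns a typical direction.

**Theorem 1 (limit on accuracy)** *Assume (A1)–(A4). Let $\theta$ be uniform on the unit sphere and independent of all other variables. Let $\hat\eta$ be any, possibly randomized, function of the KS curve, $\mathcal D$ and $\theta$. Then, for every $\epsilon>0$,*

$$\Pr\left(|\hat\eta-\theta^\top F|<m^{-(1-\kappa)_+/2-\epsilon}\right)\to0.$$

*In particular, the same holds for $\|\hat F-F\|$, for every estimator $\hat F$ based on the curve and $\mathcal D$.*

Other individuals are independent of this one given the loadings, so their data amount to randomization. The bound therefore holds at every sample size.

To attain the bound, let $\beta_0=\tanh(\alpha)/\alpha<1$ and $\beta=(1+\beta_0)/2$. In the *Zipf design*, the active genes form modules $b=1,\dots,\lfloor m^\beta\rfloor$ of sizes

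$$m_b=\left\lfloor\frac{(1-\pi_0)m}{b(1+L)}\right\rfloor. \tag{6}$$

The genes of a module share one loading vector. These vectors are independent $\mathcal N(0,hI_K/K)$, $\xi=0$, and $F\sim\nu$ is independent of them. The background consists of $N\ge m$ independent standard normal genes, independent of everything else. This design satisfies (A1)–(A3).

**Theorem 2 (attainment of the limit)** *Consider the Zipf design, and assume (A4) with $\kappa<1$. For every $\epsilon>0$, the estimator defined by Eq. (5) satisfies*

$$\Pr\left(\|\hat F-F\|\le m^{-(1-\kappa)/2+\epsilon}\right)\to1.$$

*For every $\kappa\in(0,\infty)$, least squares on the labeled genes of the same design has error at most $m^{-1/2+\epsilon}$ with probability tending to one.*

Together, the theorems identify the optimal exponent as $(1-\kappa)_+/2$. The last statement shows that the shortfall from $1/2$ is caused entirely by replacing the genes with their curve. The proofs follow the Discussion.

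## Results

### Spurious group effects

FAGES aims to separate direct effects from associations inherited from correlated groups. Theorem 1 limits how well this can be done with curves.

Let $y=\theta^\top F+e$. Suppose that a second group has the exactly observed factor $F'=\varrho F+\sqrt{1-\varrho^2}\,Z'$, where $0<|\varrho|<1$ is fixed. Here $e\sim\mathcal N(0,1)$ and $Z'\sim\mathcal N(0,I_K)$ are independent of each other and of all previous variables. The second group thus has no direct effect.

Given $(\Lambda,\theta)$, let $\mathcal H$ be any closed linear space of square-integrable functions of the first set's curve. Examples are the span of its leading functional principal components and the space of all such functions. Let $\vartheta$ be the coefficient of $F'$ in the population least squares regression of $y$ on $\mathcal H$ and $F'$. The population version of the averaged group effect [3, Eq. (16)] is $z=\{\mathrm E(\vartheta^\top F')^2\}^{1/2}=\|\vartheta\|$.

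**Corollary 1 (spurious effect)** *Under the conditions of Theorem 1, for every $\epsilon>0$, with probability tending to one over $(\Lambda,\theta)$, every choice of $\mathcal H$ gives $z\ge m^{-(1-\kappa)_+-\epsilon}$.*

The theory in [3] takes the sample size $n$ to be of the same order as the group size. If $n\asymp m$ and $\kappa>1/2$, the spurious effect exceeds the sampling scale $n^{-1/2}$ by a power of $n$. This does not contradict the theorems of [3], in which $K$ is bounded and the outcome depends on the factors of the analyzed variables themselves. It concerns outcomes that depend on the factors of the genes.

### Size of the threshold

For $h=0.2$, the threshold $K^\star$ is about 2.0 at $m=100$ and 2.7 at $m=500$. For $h=0.5$, the values are 3.5 and 4.7. These are evaluations of a leading-order formula with slowly decaying remainders, so they are not finite-sample guarantees. They do suggest that three factors need not be a small number for a KS curve.

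## Discussion

A KS curve supports only logarithmically many factors at polynomial accuracy, and below that limit the optimal error grows exponentially in their number. The obstacle is noise rather than algebraic ambiguity, since noiseless unlabeled data determine up to $m/2$ coefficients [4].

The proof also explains why unequal modules are favorable. Large modules move the center of the curve, while many small modules are needed to populate and move its tails. Zipf's law gives each scale of module size about the same share of the genes.

Several limitations remain. First, the estimator in Theorem 2 needs the loadings, and we do not claim that it can be computed efficiently. Second, the exponent is sharp over the class (A1)–(A4). Gene variances in the Zipf design are $1+O_P(K^{-1/2})$ given the loadings. For exactly standardized genes we prove only the lower bound, and their threshold may be smaller. Third, for $\kappa\ge1$ we exclude every polynomial rate, but not slower consistency. Finally, the proofs use Gaussian noise and inactive genes, and they treat a single set. The curves of overlapping sets can jointly reveal some gene labels.

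## Supplementary material: proofs

### A typical set

Powers of $L$ and factors $\exp(CL\omega)$ are $B^{o(1)}$. Define

$$\Omega(f)=\frac1m\sum_{g\in\mathcal M_1}e^{u_g(f)^2/2h},\qquad W_k(f)=\frac1m\sum_{g\in\mathcal M_1}a_k(u_g(f)).$$

Let $\mathcal G=\{f:\Omega(f)\le B\}$, which is convex. Let $\mathcal E$ be the event $\max_g\|\lambda_g\|\le4\sqrt L$.

For $f\in\mathcal G$, we have $u_g(f)^2\le2h\log(mB)\le4L$. Moreover, $|a_k(u)|\le Ce^{u^2/2h}$ and $|a_k'(u)|\le C(|u|+\sqrt{k+1})e^{u^2/2h}$. Hence, on $\mathcal E$ and for $f\in\mathcal G$,

$$\|\nabla W_k(f)\|\le\frac1m\sum_{g\in\mathcal M_1}|a_k'(u_g(f))|\,\|\lambda_g\|\le CB(L+k),\qquad\|\nabla T_k(f)\|\le CB\sqrt L\,q^k. \tag{7}$$

**Lemma 1** *With probability tending to one, $\mathcal E$ holds, $F\in\mathcal S$ and $\Omega(F)\le B/2$.*

*Proof.* Chebyshev's inequality gives $\Pr(F\notin\mathcal S)\le2/(K\omega^2)\to0$. If $\|f\|^2\le(1+\omega)K$, then (A2) gives

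$$\Pr\{u_g(f)^2>s\}\le2e^{-s/\{2h(1+\omega)\}}. \tag{8}$$

At $s=4L$ this is at most $2m^{-2}$. Apply this bound at $f=0$ and at $\sqrt K$ times each coordinate vector. A union bound shows that, with probability tending to one, all entries of $\Lambda$ are at most $4\sqrt{L/K}$ in absolute value. This implies $\mathcal E$.

For $f\in\mathcal S$, the same bound gives $\max_gu_g(f)^2\le4L$ with probability at least $1-2/m$. Integrating Eq. (8) gives

$$\mathrm E\exp\{\min(u_g(f)^2,4L)/2h\}\le1+(4L/h)e^{2L\omega/h}=B^{o(1)}.$$

Markov's inequality and the independence of $F$ and $(\Lambda,\xi)$ complete the proof. ∎

### Sensitivity of an unlabeled sample

Let $p_1,\dots,p_m$ be probability densities with mean $\bar p>0$, and write $\|r\|_*^2=\int|r|^2/\bar p$. Let $r_1,\dots,r_m$ be real functions with integral zero, and let $\bar r$ be their mean. For $t\in\mathbb C$, define

$$Q_t(x_1,\dots,x_m)=\frac1{m!}\sum_{\varsigma}\prod_{g=1}^m(p_{\varsigma(g)}+tr_{\varsigma(g)})(x_g),$$

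where $\varsigma$ ranges over all permutations.

**Lemma 2** *Suppose that $m^{-1}\sum_g\|p_g\|_*^2\le\tau$ with $\tau\geq1$. Suppose also that, for some $\gamma\in(0,1]$ and all $\varphi\in L^2(\bar p)$, $m^{-1}\sum_g\operatorname{var}_{p_g}\varphi\ge\gamma\operatorname{var}_{\bar p}\varphi$. Then*

$$\int\left|\partial_tQ_t|_{t=0}\right|\le2R\,(4/\gamma)^{3\tau},\qquad\text{where }R^2=m\|\bar r\|_*^2+\frac1m\sum_g\|r_g\|_*^2.$$

The permanent bound in the first step below is that of Han and Niles-Weed [11]. We apply it to complex perturbations so that Cauchy's estimate controls the derivative.

*Proof.* We may assume $0<R<\infty$. Define $\mathcal Az=m^{-1/2}\sum_gz_g(p_g+tr_g)$ for $z\in\mathbb C^m$, with the norm $\|\cdot\|_*$ on the range. Let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $\mathcal A^*\mathcal A$, and let $\zeta$ be a centered circular complex Gaussian vector with this covariance. Expanding the square, and then using Wick's formula and the arithmetic–geometric mean inequality, gives

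$$\int\frac{|Q_t|^2}{\bar p^{\otimes m}}=\frac{m^m}{m!}\operatorname{per}(\mathcal A^*\mathcal A)=\frac{m^m}{m!}\mathrm E\prod_g|\zeta_g|^2\le\frac{\mathrm E\|\zeta\|^{2m}}{m!}=\sum_{k_1+\dots+k_m=m}\prod_i\mu_i^{k_i}. \tag{9}$$

The last equality holds because $\|\zeta\|^2$ is a sum of independent exponential variables with means $\mu_i$.

Let $\mathcal B$ be the restriction of $\mathcal A$ to $\mathbf 1^\perp$. Its range consists of functions with integral zero. If $\varphi$ has mean zero and variance one under $\bar p$, then $m^{-1}\sum_g|\int\varphi p_g|^2\le1-\gamma$. By duality, $\|\mathcal B\|^2\le1-\gamma$ at $t=0$.

Now take $|t|=\gamma/(4R)$. This changes $\mathcal A$ by at most $\gamma/4$ in Hilbert–Schmidt norm. Thus $\|\mathcal B\|^2\le1-\gamma/4$ and $\sum_i\mu_i\le2\tau$. By the min–max principle, $\mu_i\le1-\gamma/4$ for $i\ge2$.

Write $z=z_0\mathbf 1/\sqrt m+z'$ with $z'\perp\mathbf 1$. Then $\mathcal Az$ is the orthogonal sum of $z_0\bar p$ and $z_0t\bar r+\mathcal Bz'$. The Cauchy–Schwarz inequality yields

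$$|z_0|^2\le\|\mathcal Az\|_*^2\le\|z\|^2+\frac{|z_0t|^2\|\bar r\|_*^2}{1-\|\mathcal B\|^2}.$$

Therefore $1\le\mu_1\le1+1/m$. By convexity, $-\log(1-\mu)\le2\mu\log(4/\gamma)$ on $[0,1-\gamma/4]$. The right side of Eq. (9) is consequently at most

$$\mu_1^m\prod_{i\ge2}(1-\mu_i)^{-1}\le e\,(4/\gamma)^{4\tau}.$$

Apply Cauchy's estimate to the polynomial $t\mapsto Q_t$, with values in $L^2(1/\bar p^{\otimes m})$. Its derivative at zero has norm at most $(4R/\gamma)\sqrt e\,(4/\gamma)^{2\tau}$. This norm dominates the $L^1$ norm. ∎

Let $Y$ list the values $(X_g)_{g\in\mathcal M}$ in uniformly random order, and let $P_f$ be its density given $\mathcal D$ and $F=f$. The KS curve is a function of $(Y,\mathcal D)$.

**Lemma 3** *On $\mathcal E$, uniformly over $f\in\mathcal G$ and $\|v\|\le1$,*

$$\int|v^\top\nabla_fP_f|\le m^{o(1)}\left[1+\Big\{m\sum_{k\ge0}q^{2k}(v^\top\nabla W_k(f))^2\Big\}^{1/2}\right].$$

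*Proof.* Apply Lemma 2 with $p_g=p_{g,f}$ and $r_g=v^\top\nabla_fp_{g,f}$. Maximizing over $x$ gives

$$\phi_\sigma(x-u)/\phi(x)\le\sigma^{-1}e^{u^2/2h}. \tag{10}$$

Hence $\pi_0\phi\le\bar p\le CB\phi$, and so $\operatorname{var}_{\bar p}\varphi\le CB\operatorname{var}_\phi\varphi$. The inactive genes alone then allow $\gamma=c/B$.

Next, $m^{-1}\sum_gp_g^2/\bar p\le\max_gp_g\le C$ pointwise. Also,

$$\frac{(x-u)^2}{\sigma^2}+\frac{u^2}{2h}\ge\frac{x^2}{1+h}.$$

Together with $\bar p\ge\pi_0\phi$ and $\Omega(f)\le B$, this bounds the same function by $CBe^{-cx^2}$. Integrating the smaller of the two bounds allows $\tau=C\sqrt{\log B}$. Thus

$$(4/\gamma)^{3\tau}\le\exp(CL^{9/10})=m^{o(1)}.$$

Finally, Eq. (10) gives $\int\phi_\sigma'(x-u)^2/\phi(x)\,dx\le Ce^{u^2/2h}$, so that $m^{-1}\sum_g\|r_g\|_*^2\le CLB$. Eq. (2) and Parseval's identity give $\|\bar r\|_*^2\le\pi_0^{-1}\sum_kq^{2k}(v^\top\nabla W_k)^2$. ∎

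### Proof of Theorem 1

At each $f$, some direction leaves $W_0,\dots,W_{K-2}$ unchanged to first order. This direction varies with $f$, and the main task is to control its variation. We then integrate by parts as in the weighted van Trees inequality [15], but with a bounded test function.

Condition on $\mathcal D$, $\theta$ and any randomization, and assume $\mathcal E$. Then $\hat\eta$ is a function of $Y$.

*Step 1: a field of weakly informative directions.* The function $a_k'(u)$ is a polynomial of degree at most $k+1$ times $e^{-c_4u^2}$, where $c_4=(c_1^2-1/h)/2>0$. Replace this exponential by its Taylor polynomial of order $\lceil L^2\rceil$ in $u^2$. On $u^2\le4L$, the relative error is at most $1/m$.

Make this replacement in $\nabla W_0,\dots,\nabla W_{K-2}$, and use the results as the rows of a $(K-1)\times K$ matrix $J(f)$. Its entries are polynomials of degree $O(L^2)$. By Eq. (7), each row differs from the corresponding gradient by at most $CBL/m$ on $\mathcal G$. Define

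$$\Pi(f)=\{I_K+m^2J(f)^\top J(f)\}^{-1},\qquad V(f)=\Pi(f)\theta.$$

Then $\|V\|\le1$ and $\|JV\|\le1/m$. On $\mathcal G$, it follows that $|V^\top\nabla W_k|\le CBL/m$ for $k\le K-2$. For larger $k$ we use Eq. (7). Lemma 3 now gives

$$\sup_{f\in\mathcal G}\int|V(f)^\top\nabla_fP_f|\le m^{o(1)}(1+\sqrt m\,q^K)=m^{(1-\kappa)_+/2+o(1)}. \tag{11}$$

*Step 2: regularity of the field.* Along any line, each coordinate of $V$ is a rational function of degree $O(L^3)$ that is bounded by one. It has $O(L^3)$ monotone pieces, so its total variation is $O(L^3)$. By (A1), the conditional density of one coordinate of $F$ given the others is at most $(2\pi c_0)^{-1/2}$. Hence

$$\sum_{j=1}^K\mathrm E|\partial_jV_j(F)|\le CL^4.$$

The conditional density $\rho$ of $F$ satisfies $\mathrm E\|\nabla\log\rho(F)\|\le\sqrt{K/c_0}$. The cutoff $\chi=(1-\Omega/B)_+$ vanishes outside $\mathcal G$ and is $CL$-Lipschitz.

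*Step 3: integration by parts.* For $\delta>0$, let $H(s)=\max\{-1,\min(1,s/\delta)\}$. For each value $x$ of $Y$, the vector field

$$f\mapsto H(\theta^\top f-\hat\eta(x))\,\chi(f)\,\rho(f)\,P_f(x)\,V(f)$$

is locally Lipschitz and integrable, with integrable divergence. Its divergence therefore integrates to zero. Isolate the term containing $H'$, integrate over $x$, and use $|H|\le1$, Step 2 and Eq. (11). This gives

$$\delta^{-1}\,\mathrm E\left[\mathbf 1\{|\theta^\top F-\hat\eta|<\delta\}\,\chi(F)\,\theta^\top\Pi(F)\theta\right]\le m^{(1-\kappa)_+/2+o(1)}. \tag{12}$$

The bound is uniform in the conditioning variables on $\mathcal E$, so we may average over them.

*Step 4: removal of the weights.* By Lemma 1, $\mathcal E$ holds and $\chi(F)\ge1/2$ with probability tending to one. The kernel of $J(F)$ contains a unit vector $v$, which can be chosen independently of $\theta$. Since $\Pi(F)v=v$, we have $\theta^\top\Pi(F)\theta\ge(\theta^\top v)^2$. This is at least $K^{-2}$ with probability $1-O(K^{-1/2})$. Eq. (12) therefore implies

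$$\Pr(|\theta^\top F-\hat\eta|<\delta)\le o(1)+2K^2\delta\,m^{(1-\kappa)_+/2+o(1)}.$$

Take $\delta=m^{-(1-\kappa)_+/2-\epsilon}$. For the last assertion of the theorem, take $\hat\eta=\theta^\top\hat F$. ∎

### Proof of Theorem 2

We work in the Zipf design with $\kappa<1$, and put $\mathcal I=\kappa(2-\kappa)/(4\alpha)$. We show that $\mathcal C$ has $\nu$-mass at least $e^{-(\mathcal I+o(1))L^2}$, while its part far from $F$ has much smaller mass.

**Lemma 4** *With probability tending to one, $\|\hat T-T(F)\|_\infty\le B/\sqrt m$.*

*Proof.* Condition on $F=f\in\mathcal S$, but not on $\Lambda$. Each $X_g$ is then centered normal with variance in $[1-\omega,1+\omega]$. Comparing densities on $[-2\sqrt L,2\sqrt L]$ shows that, for every interval $S$,

$$\Pr(X_g\in S)\le B^{o(1)}\int_S\phi+1/m. \tag{13}$$

Let $|x|\le\sqrt{2L}$, so that $\phi(x)\ge c/m$. Recall that $\min(\Phi,1-\Phi)\le C\phi$. Let $\hat G$ be the empirical distribution function of the set. Given $\Lambda$, the variable $\hat G(x)$ has mean $G_f(x)$ and variance at most $\min\{G_f(x),1-G_f(x)\}/m$. By Eq. (13),

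$$\mathrm E|\hat G(x)-G_f(x)|\le B^{o(1)}\sqrt{\phi(x)/m}.$$

Let $X^\circ$ be the background order statistic that defines $\tilde G(x)$. The beta variable $\Phi(X^\circ)$ has mean within $1/N$ of $\Phi(x)$ and variance at most $C\phi(x)/m$. It is independent of the set. Applying Eq. (13) to the interval between $x$ and $X^\circ$ gives

$$\mathrm E|\tilde G(x)-\hat G(x)|\le B^{o(1)}\sqrt{\phi(x)/m}.$$

For $|x|>\sqrt{2L}$, the normal tail bound gives $\mathrm E|G_f(x)-\Phi(x)|\le Ce^{-x^2/\{2(1+\omega)\}}$. Since the $v_k$ are uniformly bounded, integration against $\phi^{-1/2}$ over the two regions yields $\mathrm E|\hat T_k-T_k(f)|\le B^{o(1)}/\sqrt m$. Markov's inequality and a union bound over $k$ finish the proof. ∎

**Lemma 5** *With probability tending to one,*

$$\nu\{f\in\mathcal S:\|T(f)-T(F)\|_\infty\le m^{-1/2}\}\ge e^{-(\mathcal I+o(1))L^2}.$$

*Proof.* Fix $\Lambda$ such that $\mathcal E$ holds, and put $\delta_*=m^{-(1-\kappa)/2}$. Partition $\mathcal S\cap\mathcal G$ into at most $(C\sqrt K/\delta_*)^K$ sets of diameter at most $\delta_*$. By Eq. (7) and the convexity of $\mathcal G$, the score $T_k$ varies by at most $CB\sqrt L\,q^k\delta_*$ on each set. Subdivide by cutting the range of every score into intervals of length $m^{-1/2}$. The number $M$ of resulting cells satisfies

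$$\log M\le\frac{K(1-\kappa)L}2+\sum_{k=0}^{d-1}\frac{(\kappa L-\alpha k)_+}2+o(L^2)=(\mathcal I+o(1))L^2.$$

The cells of mass below $1/(mM)$ have total mass at most $1/m$. By Lemma 1, $F$ lies in one of the other cells with probability tending to one. ∎

**Lemma 6** *Let $f,f'\in\mathcal S$, let $s>0$ be the sine of the angle between them, and let $1\le j\le d$. Over the draw of $\Lambda$,*

$$\Pr\left\{\|T(f')-T(f)\|_\infty\le\frac{3B}{\sqrt m}\right\}\le e^{j/2}\left\{\prod_{k=0}^{j-1}\frac{3B^3}{s\sqrt m\,q^k}+e^{-L^3}\right\}.$$

*Proof.* Put $w_b=m_b/m$, so that $w_b\ge c/(bL)$. Let $(u_b,u_b')$ be the inner products of the loading of module $b$ with $f$ and $f'$. These pairs are independent and identically distributed. For $0\le k<j$, set

$$D_k=q^{-k}\{T_k(f')-T_k(f)\}=\sum_bw_b\{A_k(u_b')-A_k(u_b)\}.$$

We first show that

$$|\mathrm Ee^{\mathrm it^\top D}|\le e^{-L^3}\qquad\text{whenever }\|t\|\ge B^2/s. \tag{14}$$

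*Step 1: a point where the phase moves quickly.* Let $\Psi=\sum_kt_k\psi_k$ and $U=\sum_kt_kA_k$, so that $U'(u)=c_3e^{u^2/2h}\Psi(c_1u)$. The differential equation for $\psi_k$ gives $\int y^2\Psi^2\le(2d-1)\|t\|^2$. Hence $\int_{y^2\le2d}\Psi^2\ge\|t\|^2/(2d)$. There is thus a point $y_0$ with

$$y_0^2\le2d,\qquad|\Psi(y_0)|\ge cL^{-3/4}\|t\|.$$

Put $u_0=y_0/c_1$ and $E_0=e^{u_0^2/2h}$. Since $\sqrt{1-h^2}=\tanh\alpha$,

$$1\le E_0\le e^{d\tanh\alpha}\le m^{\beta_0}.$$

Also $|\Psi'|\le CL\|t\|$ everywhere. It follows that $U'(u)=(1+o(1))U'(u_0)$ for $|u-u_0|\le2L^{-2}$, uniformly in $t$.

*Step 2: cancellation within one module.* All modules $b\le BE_0$ exist, because $\beta_0<\beta$. For such a module, define

$$\Delta=\frac1{w_b|U'(u_0)|}\le\frac{CBL^{7/4}}{\|t\|}\le sL^{-2}.$$

Let $\rho(u,u')$ be the density of $(u_b,u_b')$, and put $\Xi(u,u')=w_b\{U(u')-U(u)\}$. A subscript $\Delta$ denotes evaluation at $(u,u'+\Delta)$. Translation invariance of Lebesgue measure gives

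$$2|\mathrm Ee^{\mathrm i\Xi}|=\left|\int\left(\rho e^{\mathrm i\Xi}+\rho_\Delta e^{\mathrm i\Xi_\Delta}\right)\right|\le2-\int\min(\rho,\rho_\Delta)\left(2-|e^{\mathrm i\Xi}+e^{\mathrm i\Xi_\Delta}|\right).$$

On the strip $|u'-u_0|\le L^{-2}$, we have $|\Xi_\Delta-\Xi|=1+o(1)$, so the last factor is at least $c$. The marginal density of $u_b'$ is at least $B^{-o(1)}/E_0$ at both $u'$ and $u'+\Delta$. The two corresponding conditional laws of $u_b$ are normal, with a common standard deviation of order $s$ and means at most $2\Delta$ apart. Their overlap is therefore at least $c$. Integrating over the strip gives

$$|\mathrm Ee^{\mathrm i\Xi}|\le1-B^{-o(1)}/E_0.$$

The product over $b\le BE_0$ is at most $\exp(-B^{1-o(1)})$, which proves Eq. (14).

*Step 3: smoothing.* We use a Gaussian form of Esseen's argument [16]. Put $\delta_k=3B/(\sqrt m\,q^k)$, and take independent $t_k\sim\mathcal N(0,\delta_k^{-2})$, independent of $D$. Then

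$$\Pr(|D_k|\le\delta_k\text{ for all }k<j)\le e^{j/2}\,\mathrm Ee^{-\sum_kD_k^2/(2\delta_k^2)}=e^{j/2}\,\mathrm Ee^{\mathrm it^\top D}.$$

By Eq. (14), the last expectation is at most $\Pr(\|t\|<B^2/s)+e^{-L^3}$. This probability is at most $\prod_k(B^2\delta_k/s)$. ∎

*Completion of the proof.* It suffices to consider $0<\epsilon<(1-\kappa)/2$. Put $\delta=m^{-(1-\kappa)/2+\epsilon}$ and $j=K+\lfloor\epsilon L/\alpha\rfloor$, so that $j\le d$. For $f\in\mathcal S$, define

$$\mathcal R(f)=\{f'\in\mathcal S:\ \sin\angle(f,f')\ge\delta,\ \|T(f')-T(f)\|_\infty\le3B/\sqrt m\}.$$

When $s\ge\delta$, each factor with $K-2\le k<j$ in Lemma 6 is at most $m^{-\epsilon/2+o(1)}$. The product of the other factors is

$$s^{-(K-2)}\exp\{-KL/2+\alpha K^2/4+o(L^2)\}=s^{-(K-2)}e^{-(\mathcal I+o(1))L^2}.$$

Under $\nu$, the angle to $f$ has density proportional to $\sin^{K-2}$ on $[0,\pi]$. Hence $\int s^{-(K-2)}d\nu=O(\sqrt K)$. By Fubini's theorem, uniformly in $f\in\mathcal S$,

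$$\mathrm E\,\nu(\mathcal R(f))\le\exp\{-(\mathcal I+\epsilon^2/(2\alpha)-o(1))L^2\}.$$

Since $F$ is independent of $\Lambda$, Markov's inequality gives $\nu(\mathcal R(F))\le\exp\{-(\mathcal I+\epsilon^2/(4\alpha))L^2\}$ with probability tending to one.

On the event of Lemma 4, $\mathcal C$ contains the set in Lemma 5, and every $f'\in\mathcal C$ satisfies $\|T(f')-T(F)\|_\infty\le3B/\sqrt m$. Thus $\nu(\mathcal R(F))/\nu(\mathcal C)\to0$ in probability. With probability tending to one, we can therefore write $\hat F=aF+v$ with $a\in\mathbb R$ and $\|v\|\le\sqrt{2K}\,\delta$.

It remains to control $a$. By Eq. (4), $T_{-1}(f)=\bar\lambda^\top f$, where $\bar\lambda=m^{-1}\sum_{g\in\mathcal M_1}\lambda_g$. On $\mathcal E$ this gives

$$|a-1|\,|\bar\lambda^\top F|\le3B/\sqrt m+4\sqrt L\,\|v\|.$$

Given $F\in\mathcal S$, the variable $\bar\lambda^\top F$ is normal with standard deviation at least $cw_1\ge c/L$. So $|\bar\lambda^\top F|\ge L^{-2}$ with probability tending to one. Hence $\|\hat F-F\|\le m^{o(1)}\delta$. As $\epsilon$ can be arbitrarily small, the first assertion follows.

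For the labeled genes, let $\kappa\in(0,\infty)$. Every module has at least $cm^{1-\beta}/L$ genes. With probability tending to one, the average outer product of the $\lfloor m^\beta\rfloor$ module loadings is at least $hI_K/(2K)$, by Chebyshev's inequality in Frobenius norm. Hence $\sum_g\lambda_g\lambda_g^\top\succeq cmI_K/(LK)$. The squared least squares error is then $O_P(LK^2/m)$. ∎

### Proof of Corollary 1

Condition on $(\Lambda,\theta)$. Let $F^\perp$ be the residual of $F$ after coordinatewise projection on $\mathcal H$, and put $\Gamma=\mathrm E\{F^\perp(F^\perp)^\top\}$, so that $0\preceq\Gamma\preceq I_K$. The residuals of $y$ and $F'$ are $\theta^\top F^\perp+e$ and $\varrho F^\perp+\sqrt{1-\varrho^2}\,Z'$. Therefore

$$\vartheta=\varrho\{\varrho^2\Gamma+(1-\varrho^2)I_K\}^{-1}\Gamma\theta,\qquad z\ge|\varrho|\,\|\Gamma\theta\|\ge|\varrho|\,\theta^\top\Gamma\theta.$$

For every $\mathcal H$, the quantity $\theta^\top\Gamma\theta$ is at least the mean squared error of the conditional mean of $\theta^\top F$ given the curve. Apply Theorem 1 to this estimator, with $\delta=m^{-(1-\kappa)_+/2-\epsilon/3}$. By Markov's inequality, with probability tending to one over $(\Lambda,\theta)$, its error is at least $\delta$ with conditional probability at least $1/2$. Then $z\ge|\varrho|\delta^2/2\ge m^{-(1-\kappa)_+-\epsilon}$. ∎
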